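\documentclass{article}
\usepackage{a4wide}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\blk}[1]{\langle #1\rangle}

\begin{document}
\title{Footprint Decoding with HMMs:\\ Minimal Hard Models and Limits of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The footprint of a path in a hidden Markov model (HMM) records the order of its states but not the time spent in each. N\'an\'asi, Vina\v{r} and Brejov\'a proved that finding the most probable footprint is NP-hard for a fixed HMM with eight states and eight symbols. We show that three states and two symbols suffice, and that both numbers are optimal unless P${}={}$NP. For this model, even approximation within a factor of $2^{n^{1-\varepsilon}}$ on sequences of length $n$ is NP-hard. The same bound holds for some three-state models in which all probabilities are positive. We also classify all transition graphs by the worst-case difficulty of the problem. Finally, we answer an open question of the same authors by proving that the most probable ball problem is NP-complete for every radius $d\ge1$, in a fixed HMM with uniquely labeled states.
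\end{abstract}

\section{Introduction}

To annotate a sequence with a hidden Markov model (HMM) is to reconstruct, at some level of detail, the states that emitted it. The single most likely state path can be found in polynomial time \citep{Viterbi1967}. A coarser answer is often more meaningful, but its probability is a sum over many paths, and such sums can be hard to maximize. This happens for the most probable labeling \citep{Lyngsoe2002}, even in a fixed model \citep{Brejova2007}. We study two criteria that keep the order of the states and blur only the positions where the state changes.

\begin{definition}[The most probable footprint]
Replacing each maximal run of equal states in a path $\pi$ by one copy of the state gives its \emph{footprint} $f(\pi)$. Given a sequence $X$, we look for a word $F$ that maximizes $\Pr(F,X)=\sum_{\pi:f(\pi)=F}\Pr(\pi,X)$.
\end{definition}

\begin{definition}[The most probable ball]
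The $j$-th \emph{boundary} of a path is the position where its $j$-th run starts. The \emph{ball of radius $d$} around $\pi$ consists of the paths with footprint $f(\pi)$ whose boundaries differ from the corresponding boundaries of $\pi$ by at most $d$. Given $X$, we look for the ball with the largest total probability.
\end{definition}

Both criteria go back to \citet{Brown2010}, who noted that footprints are easy to optimize with two states. The strongest hardness result for footprints that we know of is due to \citet{Nanasi2012}: the problem is NP-complete for a fixed HMM with eight states and eight symbols. They ask for approximation algorithms and for tractable classes of models. They also leave open whether the ball problem is hard for small $d$ when every state has its own label, which is the setting of the definition above.

Our main result, in Section~\ref{sec:small}, reduces the model to the smallest possible size and replaces NP-hardness by a nearly optimal inapproximability bound. Section~\ref{sec:positive} removes the need for zero probabilities, Section~\ref{sec:graphs} determines which transition graphs are tractable, and Section~\ref{sec:ball} settles the question about balls.

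Several ingredients come from earlier work. The idea of encoding cliques by the placements of one footprint against a sequence with wildcards is from \citet{Nanasi2012}. The encoding of a graph by differences of integers is due to \citet{Codenotti1998}, and \citet{Michael2008} use a related encoding for patterns with wildcards. Enlarging a gap by repetition is standard for MAP inference \citep{Park2004,Campos2011}, and the latter paper also reduces from Partition through a concave quadratic function, as we do in Section~\ref{sec:ball}.

\paragraph{Models, notation and hardness.}
An HMM has a finite state set $V$, initial probabilities $I(v)$, transition probabilities $a(u,v)$ and emission probabilities $e(v,s)$, all rational. For $\pi=v_1\dots v_n$ and $X=s_1\dots s_n$,
\[
\Pr(\pi,X)=I(v_1)e(v_1,s_1)\prod_{i=2}^n a(v_{i-1},v_i)e(v_i,s_i).
\]
The HMM is always fixed and is not part of the input. We write $\opt(X)=\max_F\Pr(F,X)$. An algorithm has \emph{ratio} $\rho(n)$ if it returns $F$ with $\Pr(F,X)\ge\opt(X)/\rho(n)$.

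The decision versions of both problems compare the optimum with a given rational threshold. They are in NP, because the probability of a given footprint or ball can be computed by dynamic programming over prefixes of $X$ and of the footprint. We call an HMM \emph{exponentially hard} if its footprint problem is NP-complete and, for every $\varepsilon>0$, achieving ratio $2^{n^{1-\varepsilon}}$ is NP-hard.

Throughout, $G$ is a graph with $N$ vertices and clique number $\omega$. We use the theorem that it is NP-hard to distinguish $\omega\ge N^{2/3}$ from $\omega\le N^{1/3}$ \citep{Hastad1999,Zuckerman2007}.

\section{Motivation}

In recombination detection, a viral genome is explained as a mosaic of known subtypes \citep{Schultz2006}. The order of the subtypes is of interest, while the exact breakpoints are usually not recoverable. This has led to decoders based on balls and footprints \citep{Truszkowski2011,Nanasi2012}.

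The eight-state reduction leaves several hopes for such decoders. Its model might be larger than one needs. On its instances a footprint has at most $N$ paths, so the Viterbi path already gives a polynomial approximation. It relies on forbidden transitions and emissions, which smoothing would remove. It also adds up paths whose boundaries are far apart, which a small ball never does. We show that none of these features is the source of the hardness.

\section{Three States and Two Symbols}
\label{sec:small}

\begin{theorem}\label{thm:main}
There is an exponentially hard HMM with three states and a two-letter alphabet.
\end{theorem}

The proof assembles the input from a few short blocks. We describe the contribution of a block to the footprint by a polynomial in non-commuting variables, one for each state. For such a polynomial $P$, let $[w]P$ be the coefficient of the word $w$, and let $\|P\|$ be the largest coefficient.

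\begin{definition}
Let $Y=s_1\dots s_k$. The \emph{word} of a path $v_0v_1\dots v_k$ is its footprint without the first letter, and its \emph{weight} is $\prod_{i=1}^k a(v_{i-1},v_i)e(v_i,s_i)$. Let $\blk{Y}_{uv}$ be the sum of weight times word over all such paths with $v_0=u$ and $v_k=v$. The block $Y$ \emph{realizes} $P$ from $u$ to $v$ if $\blk{Y}_{uv}$ is a positive multiple of $P$ and $\blk{Y}_{uv'}=0$ for all $v'\ne v$.
\end{definition}

We have $\blk{YY'}_{uv}=\sum_{v'}\blk{Y}_{uv'}\blk{Y'}_{v'v}$, so concatenated blocks realize products. Fix a state $h$. Cutting a word after every occurrence of $h$ splits it into \emph{pieces}. A pair of words $x,y$ is \emph{admissible} if both end in $h$, the word $x$ is a single piece, and $y$ has a piece different from $x$. A product of copies of $x$ and $y$ then has only one decomposition into these \emph{factors}, since the first piece other than $x$ locates the first $y$.

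\begin{lemma}\label{lem:blocks}
Suppose that some sequence is generated by exactly one path, and that this path ends in $h$. Let $x,y$ be admissible, let $r\ge1$ be an integer, $\lambda>0$ a rational number and $\mu\in\{0,1\}$. If each of
\[
x,\qquad y,\qquad x^r+y,\qquad Q=x+\mu y+\lambda x^2
\]
is realized from $h$ to $h$, then the HMM is exponentially hard.
\end{lemma}

We first derive the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The model has states $h,b,c$ and always starts in $h$. Its parameters are
\[
\begin{array}{c|ccc|cc}
v&a(v,h)&a(v,b)&a(v,c)&e(v,0)&e(v,1)\\\hline
h&1/2&1/2&0&1&0\\
b&2/3&0&1/3&1/2&1/2\\
c&1&0&0&0&1
\end{array}
\]
The sequence $0$ is generated only by the path $h$. Put $x=bh$ and $y=bch$. The following table lists all paths of nonzero weight that emit each of four blocks, starting after the state $h$.
\[
\begin{array}{l|l|l}
Y&\text{paths}&\blk{Y}_{hh}\\\hline
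10&bh&x/6\\
110&bch&y/12\\
010&hbh,\ bch&(x+y)/12\\
0010&hhbh,\ hbch,\ bhbh&(x+y+\tfrac23x^2)/24
\end{array}
\]
All these paths end in $h$, so Lemma~\ref{lem:blocks} applies with $r=1$, $\mu=1$ and $\lambda=2/3$.
\end{proof}

To prove Lemma~\ref{lem:blocks}, we will use $Q$ to let a pattern slide along the footprint, and $x^r+y$ as a wildcard in the pattern. We begin with the form that the reduction should take.

\begin{lemma}\label{lem:gap}
Fix an HMM and a constant $C\ge1$. Suppose that from any sufficiently large graph $G$ and any $t\ge1$ we can compute, in time polynomial in $N$ and $t$, a sequence $X$ of length $n\le tN^C$ and a rational $\kappa>0$ such that
\[
\kappa\omega^t/(nC^t)\le\opt(X)\le\kappa\omega^t .
\]
Then the HMM is exponentially hard.
\end{lemma}

\begin{proof}
Let $0<\varepsilon<1$ and take $t=N^k$ for an integer $k>C/\varepsilon$. Then $n<t^{1+\varepsilon}$, so $n^{1-\varepsilon}<t$, and $n<2^t$ for large $N$. The lower bound for $\omega\ge N^{2/3}$ exceeds the upper bound for $\omega\le N^{1/3}$ by a factor of $(N^{1/3}/C)^t/n>2^t>2^{n^{1-\varepsilon}}$. The two cases can therefore be distinguished by a threshold inside this gap, or by an algorithm with ratio $2^{n^{1-\varepsilon}}$.
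\end{proof}

The next lemma is the construction of \citet{Codenotti1998}; see also \citet[Lemma~6.1]{Godsil2015}. We include a proof for completeness. For $D\subseteq\mathbb Z$, a \emph{$D$-set} is a set of integers in which the difference of any two distinct elements lies in $D$.

\begin{lemma}\label{lem:diff}
From $G$ we can compute in polynomial time an integer $R$ with $N\le R=O(N^7)$ and a set $D=-D\subseteq[-R,R]\setminus\{0\}$ such that the largest $D$-set has size $\omega$. Some $D$-set of this size lies in $[0,R]$.
\end{lemma}

\begin{proof}
Number the vertices $1,\dots,N$, and put $M=4N^2$, $g_i=i+Mi^2+M^2i^3$ and $R=g_N$. A sum $g_i+g_j+g_k$ determines the first three power sums of $i,j,k$, and hence the multiset $\{i,j,k\}$. Let $D$ contain $g_i-g_j$ for all adjacent $i,j$. Every clique gives a $D$-set in $[0,R]$.

Conversely, take a $D$-set with at least two elements and translate it to contain $0$. Represent each other element $g_i-g_j$ by the ordered edge $(i,j)$. For two such edges $(i,j)$ and $(i',j')$, there is an edge $(k,l)$ with $g_i+g_{j'}+g_l=g_j+g_{i'}+g_k$. Comparing multisets, either $i=i'$ and $\{j,j'\}=\{k,l\}$, or $j=j'$ and $\{i,i'\}=\{k,l\}$. Distinct ordered pairs that pairwise agree in a coordinate all agree in the same coordinate. The common vertex and the remaining endpoints thus form a clique as large as the $D$-set.
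\end{proof}

Given an admissible pair $x,y$ and integers $r,\Lambda\ge1$, define the pattern
\[
T=x^\Lambda\,T_{-R}\cdots T_R\,x^\Lambda,\qquad
T_d=\begin{cases}y&d=0,\\ x^r+y&d\in D,\\ x^r&\text{otherwise.}\end{cases}
\]
By uniqueness of decomposition, all nonzero coefficients of $T$ equal $1$.

\begin{lemma}\label{lem:pattern}
Let $E,E'$ be polynomials with nonnegative coefficients whose monomials have at most $\Lambda$ pieces, and let all monomials of $E$ end in $h$.
\begin{enumerate}
\item[(a)] $\|ETE'\|\le\omega\|E\|\|E'\|$.
\item[(b)] If there are words $p,p'$ with $[px^{ri}]E\ge\kappa$ and $[x^{ri}p']E'\ge\kappa'$ for all $0\le i\le R$, then $\|ETE'\|\ge\omega\kappa\kappa'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a word $F$ and consider its factorizations $F=p\,x^\Lambda wx^\Lambda p'$, where $p$, $w$ and $p'$ are monomials of $E$, $T_{-R}\cdots T_R$ and $E'$. Let $p$ and $p'$ have $k$ and $k'$ pieces. Deleting $\Lambda$ pieces from each end of $F$ leaves $F^\circ=x^kwx^{k'}$, a word that depends only on $F$. Define the \emph{address} of a factor of $F^\circ$ as the number of factors $x$ before it plus $r$ times the number of factors $y$ before it.

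The word $w$ consists of the factors with addresses in $[k,k+r(2R+1))$, so $k$ determines the factorization. The $y$ coming from $T_0$ has address $k+rR$, and every other $y$ in $F^\circ$ has address $k+rR+rd$ with $d\in D$. Hence the values of $k$ in two different factorizations differ by an element of $rD$. By Lemma~\ref{lem:diff} there are at most $\omega$ factorizations, and each contributes at most $\|E\|\|E'\|$.

(b) Let $S\subseteq[0,R]$ be a $D$-set of size $\omega$. Put $w=z_{-R}\cdots z_{2R}$, where $z_i=y$ for $i\in S$ and $z_i=x^r$ otherwise. For each $i\in S$ we have $w=x^{ri}w_ix^{r(R-i)}$, where $w_i=z_{i-R}\cdots z_{i+R}$ is a monomial of $T_{-R}\cdots T_R$. So $p\,x^\Lambda wx^\Lambda p'$ has $\omega$ factorizations that contribute at least $\kappa\kappa'$ each.
\end{proof}

\begin{lemma}\label{lem:flat}
For every $\lambda>0$ there is an integer $c$ such that, for all $L\ge1$ and $m=cL^2$, some $L+1$ consecutive numbers $b_j=\binom mj\lambda^j$ are all at least $\frac12\max_jb_j$.
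\end{lemma}

\begin{proof}
The maximum is attained at some $j=\lambda m/(1+\lambda)+O(1)$. For $j\le i<j+L$ we have $b_{i+1}/b_i=\lambda(m-i)/(i+1)\ge1-O(L/m)$. So $b_j,\dots,b_{j+L}$ are at least $(1-O(1/c))b_j$, where the hidden constant depends only on $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Take $m$ from Lemma~\ref{lem:flat} with $L=rR$, and put $K=\max_jb_j$. A word with $m+j$ factors arises in $Q^m$ only if exactly $j$ copies of $Q$ supply $x^2$. Once these copies are chosen, it arises in at most one way. Its coefficient is therefore at most $b_j$, with equality for $x^{m+j}$. Thus $\|Q^m\|=K$. For $\Lambda=2m|y|$ and $P=Q^mTQ^m$, Lemma~\ref{lem:pattern} gives
\[
\omega K^2/4\le\|P\|\le\omega K^2 .
\]

Let $\ell=N^{O(1)}$ bound the number of factors in a monomial of $P$, and put $Z=yx^{\ell+1}y$. In a monomial of $(PZ)^t$, the maximal runs of more than $\ell$ factors $x$ are exactly the middle parts of the copies of $Z$. The monomial therefore splits uniquely, and $\|(PZ)^t\|=\|P\|^t$.

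Let $X$ be the given sequence leading to $h$, followed by blocks realizing $(PZ)^t$. Its length is at most $tN^{O(1)}$, and $\opt(X)$ equals $\|P\|^t$ times a product of known positive rationals. Lemma~\ref{lem:gap} applies.
\end{proof}

Unless P${}={}$NP, neither size in Theorem~\ref{thm:main} can be reduced, and the ratio cannot be raised to $2^{\Omega(n)}$.

\begin{theorem}
For a fixed HMM with at most two states, or with one symbol, the most probable footprint can be found in polynomial time. For every fixed HMM, ratio $2^{O(n\log\log n/\log n)}$ is achievable in polynomial time.
\end{theorem}

\begin{proof}
Two states allow only $2n$ footprints \citep{Brown2010}. With one symbol, the probability of $F=v_1\dots v_k$ is
\[
I(v_1)\prod_{i<k}a(v_i,v_{i+1})\cdot[z^{n-k}]\prod_{i\le k}\bigl(1-a(v_i,v_i)z\bigr)^{-1}.
\]
This depends only on $v_1$, $v_k$ and the number of occurrences of each pair of consecutive states. There are polynomially many such profiles. By extending footprints one letter at a time and keeping one footprint per profile, we find an optimal one.

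For the approximation, cut $X$ into $k=\lceil n/b\rceil$ segments of length at most $b=\lceil\log_2n\rceil$. The \emph{record} of a path lists the letters that it adds to the footprint in each segment. The total probability of a record is a product with one term per segment. Each term depends only on the letters added and on the state before the segment, and all terms can be tabulated by enumerating $|V|^b=n^{O(1)}$ paths per segment and preceding state. Dynamic programming then finds the best record. A footprint has at most $(b+1)^k$ records, so the footprint of the best record achieves this ratio.
\end{proof}

\section{Models Without Zero Probabilities}
\label{sec:positive}

The blocks of Section~\ref{sec:small} work because most paths are impossible. We now give a different reduction, in which every path may have positive probability.

\begin{theorem}\label{thm:positive}
Consider an HMM with uniform initial distribution, $a(v,v)=\alpha>0$ for all $v$, and $a(u,v)=\beta>0$ for all $u\ne v$. Let $V_s$ be the set of states maximizing $e(\cdot,s)$. Suppose that three symbols $?,0,1$, each emitted by some state, satisfy
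\[
V_?=V,\qquad |V_0|\ge2,\qquad |V_1|\ge2,\qquad |V_0\cap V_1|\le1 .
\]
Then the HMM is exponentially hard.
\end{theorem}

For example, take states $0,1,2$ and symbols $?,0,1,2$. Let state $v$ emit $?$ with probability $1/4$, the symbol $v$ with probability $1/4-2\delta$, and each other symbol with probability $1/4+\delta$. This model is exponentially hard for all rational $0<\delta<1/8$ and $0<\alpha<1$, however close its emissions are to uniform.

\begin{proof}
We first express the problem through a random walk. Put $q=\beta/(\alpha+\beta)$ and $\sigma_s(v)=e(v,s)/\max_ue(u,s)$. Let $\xi_1=j$, and let the increments $\xi_{i+1}-\xi_i$ be independent, equal to $1$ with probability $q$ and to $0$ otherwise. For $X=s_1\dots s_n$ and an infinite word $F$ with no two equal adjacent letters, define
\[
Z_j(F,X)=\mathbb E\prod_{i=1}^n\sigma_{s_i}(F_{\xi_i}).
\]
Put $c_X=|V|^{-1}(\alpha+\beta)^{n-1}\prod_i\max_ue(u,s_i)$. The footprint $F_1\dots F_\ell$ has probability $c_X$ times the part of $Z_1(F,X)$ contributed by $\xi_n=\ell$. Therefore
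\begin{equation}\label{eq:walk}
\frac{c_X}{n}\max_FZ_1(F,X)\le\opt(X)\le c_X\max_FZ_1(F,X).
\end{equation}

Take $R$ and $D$ from Lemma~\ref{lem:diff}, with $N$ large. We will construct a block $Y$ of polynomial length such that
\begin{enumerate}
\item[(i)] some $F$ has $Z_j(F,Y)\ge\omega/(4(2R+1))$ for all $j$;
\item[(ii)] every $F$ has $Z_j(F,Y)\le3\omega/(2R+1)$ for all $j$.
\end{enumerate}
By the Markov property of the walk, the $t$-th powers of these bounds hold for $X=Y^t$. The theorem then follows from (\ref{eq:walk}) and Lemma~\ref{lem:gap}.

Choose an integer $W=\Theta(R^3)$ such that $w=qW$ is a multiple of $8$, and put $M=3w(2R+1)$. Let $\tau_0=1$, let $\tau_d={?}$ for $d\in D$, and let $\tau_d=0$ otherwise. Define
\[
Y={?}^{M^4}Y',\qquad Y'=\prod_{d=-R}^{R}{?}^W\,\tau_d^W\,{?}^W .
\]
Let $J$ be the index of the walk at the first symbol of $Y'$. Then $J-j$ is binomial, so its distribution is unimodal with largest value $O(M^{-2})$. Shifting $J$ by one changes the probability of any event by at most this value. Hence $J$ is within total variation distance $O(1/M)$ of $J+U$, where $U$ is independent and uniform on $\{0,\dots,M-1\}$. Consequently, if a set of indices has density at least (at most) $\rho$ in every window of $M$ indices, then it contains $J$ with probability at least (at most) $\rho$, up to an error of $O(1/M)=O(R^{-4})$.

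Call a trajectory on $Y'$ \emph{regular} if, for every $i$, its index $i$ steps after $J$ is within $w/8$ of $J+qi$. By Kolmogorov's maximal inequality, this fails with probability $O(RW/w^2)=O(R^{-2})$. Put $J_d=J+3w(d+R)$. While reading $\tau_d^W$, a regular trajectory stays inside $J_d+[7w/8,17w/8]$ and visits every index in $J_d+[5w/4,7w/4]$.

To prove (i), let $S\subseteq[0,R]$ be a $D$-set of size $\omega$. Divide the indices into consecutive cells of length $3w$, numbered modulo $2R+1$. A cell has type $1$ if its number is in $S$, and type $0$ otherwise. Fill the cells of type $s$ by alternating two fixed states of $V_s$. If the two pairs share a state, use it at the odd indices in both types. This gives a word $F$ of period $M$ with no equal adjacent letters.

Suppose that $J$ is the first index of a cell numbered $i-R$, for some $i\in S$, plus an offset in $[-w/2,w/2)$. Such indices have density $\omega/(3(2R+1))$. A regular trajectory then reads $\tau_d^W$ inside cell $i+d$. This cell has type $1$ for $d=0$ and type $0$ for $d\notin D\cup\{0\}$. All factors $\sigma$ thus equal $1$, which proves (i).

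To prove (ii), fix $F$. Call an index $J$ \emph{good} if some regular trajectory from $J$ has product at least $R^{-2}$ on $Y'$. Every value of $\sigma$ is either $1$ or at most a constant below $1$. So this trajectory has only $O(\log R)$ factors different from $1$.

Suppose that $J$ and $J+3wd$ are both good, where $1\le d\le R$ and $d\notin D$. Every index in $J_d+[5w/4,7w/4]$ is visited by the first trajectory under the symbol $0$ and by the second under the symbol $1$. So all but $O(\log R)$ letters of $F$ in this interval lie in $V_0\cap V_1$. But adjacent letters differ and $|V_0\cap V_1|\le1$, so at least $w/4$ of them do not. This is a contradiction for large $N$.

Among $R+1$ consecutive members of a residue class modulo $3w$, the good ones therefore correspond to a $D$-set and number at most $\omega$. Hence good indices have density at most $2\omega/(2R+1)$ in every window of $M$ indices. Irregular trajectories and the remaining indices contribute $O(R^{-2})$, which proves (ii).
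\end{proof}

\section{Tractable and Hard Transition Graphs}
\label{sec:graphs}

We now fix arbitrary $I$ and $a$, and ask how hard the choice of emissions can make the problem. Discard the states that cannot be reached from an initial state. The \emph{transition graph} has an edge $u\to v$ whenever $u\ne v$ and $a(u,v)>0$. A state $v$ is \emph{looped} if $a(v,v)>0$. A strongly connected component is \emph{branching} if it is neither a single state nor a simple cycle.

\begin{theorem}\label{thm:classes}
Exactly one of the following cases holds for $I$ and $a$.
\begin{enumerate}
\item No walk from a looped state to a looped state meets a branching component. Then the footprint problem is solvable in polynomial time for every emission table.
\item Such a walk exists, but no branching component contains a looped state. Then ratio $O(n^{|V|-1})$ is achievable in polynomial time for every emission table. For some fixed table, the problem is NP-complete and ratio $n^c$ is NP-hard for some $c>0$.
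\item A branching component contains a looped state. Then some fixed emission table makes the HMM exponentially hard.
\end{enumerate}
\end{theorem}

The states used in the reduction of \citet{Nanasi2012} form a graph of the second kind. Every positive transition matrix with at least three states is of the third kind.

We specify emissions by \emph{masks}, which are vectors $\sigma\in\mathbb Q_{\ge0}^V$. Any finite set of masks can serve as symbols: put $e(v,\sigma)=\eta\,\sigma(v)$ for a small rational $\eta$, and give the remaining probability to one extra symbol. The factor $\eta$ multiplies all paths of a given length equally, so we omit it. Masks supported on single states force any prescribed walk. In particular, they lead to any chosen state by a unique path.

\begin{lemma}\label{lem:masks}
Let $x$ be the word of a shortest cycle through $h$ in the transition graph.
\begin{enumerate}
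\item[(a)] If $h$ is looped, masks realize $1+\lambda x$ from $h$ to $h$ for some rational $\lambda>0$.
\item[(b)] If the component of $h$ is branching, then for arbitrarily large $r$ there is a word $y$ such that $x,y$ is admissible and masks realize $x$, $y$ and $x^r+y$ from $h$ to $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the $i$-th mask allow $h$ and the $i$-th letter of $x$. A path that enters the cycle late or leaves it early would give a shorter cycle. So the only paths are the cycle and the path that stays in $h$.

(b) Consider pairs of equally long paths from $h$ to $h$ with positive transition probabilities, self-transitions included, such that the word of the first is a power of $x$ and the word of the second is not. Such pairs exist. Indeed, some closed walk $z$ at $h$ uses an edge outside the cycle, and we may take $x^{|z|}$ and $z^{|x|}$.

Choose a pair that differs in the fewest positions, and let each mask allow just the states that the two paths use at that position. A third allowed path would be strictly closer to both, and would form a better pair with one of them. So there are exactly two paths. We make their weights equal by rescaling one mask entry at a position where they differ. This realizes $x^i+y'$, where $y'$ is not a power of $x$. Multiplying by $x^k$ gives $r=i+k$ and $y=y'x^k$. Both $x$ and $y$ are words of closed walks, so they are realized too.
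\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
\emph{Case 1.} Footprints without looped states are paths, and the Viterbi algorithm finds the best of them. Any other footprint has the form $F_1F_2F_3$, where $F_2$ extends from the first looped letter to the last. The word $F_2$ meets only non-branching components, each in one interval. Within such a component, a walk is determined by its first state and its length. So there are $O(n^{|V|})$ candidates for $F_2$.

Fix $F_2$ and the lengths of $F_1$ and $F_3$. Each letter of $F_1$ and $F_3$ emits exactly one symbol, so the probability is a product of three terms. The middle term depends only on $F_2$ and the two lengths, and the other two are maximized by the Viterbi algorithm. We try all choices.

\emph{Case 3.} Let $h$ be a looped state in a branching component. By Lemma~\ref{lem:masks}, we can apply Lemma~\ref{lem:blocks} with $Q=(1+\lambda x)x$.

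\emph{Case 2, algorithm.} The \emph{itinerary} of a path lists the time interval that it spends in each component, with the first and last state of that interval. There are $O(n^{|V|-1})$ itineraries. For a fixed itinerary, the probability of a footprint is a product over the intervals, and each term can be maximized separately. In a non-branching component we try all lengths. In a branching component there are no self-transitions, so we use the Viterbi algorithm. This finds the most probable combination of a footprint and an itinerary, whose probability is at least $\opt(X)$ divided by the number of itineraries.

\emph{Case 2, hardness.} Let $h$ lie in a branching component $B$ on a walk from a looped state $s$ to a looped state $s'$. The components of $s$ and $s'$ are non-branching. Take $x,y,r$ from Lemma~\ref{lem:masks}(b) with $L=r|x|\ge|V|$. We will realize polynomials $E$ from $s$ to $h$ and $E'$ from $h$ to $s'$ that are suitable for Lemma~\ref{lem:pattern}.

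Let $\gamma$ be a path of $L$ steps that waits in $s$ and then follows a shortest walk to $h$. Define a block $Y$ of $L$ masks. The $i$-th mask has value $1$ on $s$ and on the $i$-th letter of $x^r$. It has value $\theta>0$ on the $i$-th state of $\gamma$ if that state is different from both, and value $0$ elsewhere. The last mask thus allows only $s$ and $h$. Put
\[
U=\blk{Y}_{ss},\qquad J=\blk{Y}_{sh}\ne0,\qquad W=\blk{Y}_{hh},
\]
and note that $\blk{Y}_{hs}=0$. A path from $h$ to $h$ stays in $B$, so it is determined by its word, which has exactly $L$ letters. Every such path except $x^r$ uses the value $\theta$. Fix $\theta$ so small that $\|W\|=[x^r]W$. Then rescale the two entries of the last mask so that $\|W\|=1$ and the coefficients of $U$ sum to $1$.

If the component of $s$ is a cycle with word $z$, then $U$ is a polynomial in $z$ of degree at most $L$. In this case realize $\Phi=(1+\lambda z)^m$ by Lemma~\ref{lem:masks}(a), with $m$ chosen by Lemma~\ref{lem:flat} for the range $LR$. If the component is a single state, then $U=1$ and we put $\Phi=1$. In both cases there is one word $p$ with $[p]\Phi U^i\ge\|\Phi\|/2$ for all $0\le i\le R$. In the first case, $p$ is the highest power of $z$ in the range given by Lemma~\ref{lem:flat}.

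Follow the block for $\Phi$ by $Y^{R+1}$, with $s$ removed from the very last mask. This realizes
\[
E=\sum_{i=0}^R\Phi\,U^{R-i}J\,W^i .
\]
A monomial of the $i$-th summand has between $iL+1$ and $(i+1)L$ letters from $B$, so the summands have no common monomials. Multiplying by a nonnegative polynomial increases the largest coefficient by at most the factor given by its sum of coefficients. Multiplying by $W$ preserves the largest coefficient, since all monomials of $W$ have the same length. Hence $\|E\|=O(\|\Phi\|)$. For a fixed monomial $w$ of $J$, we also have $[p\,w\,x^{ri}]E\ge[w]J\cdot\|\Phi\|/2$ for all $0\le i\le R$.

For $E'$, repeat the construction with $s'$ in place of $s$ and a path $\gamma'$ that walks from $h$ to $s'$ and then waits. Remove $h$ from the very last mask and put $\Phi'$ at the end. With $J'=\blk{Y'}_{hs'}$, this gives $E'=\sum_{i=0}^R(W')^iJ'(U')^{R-i}\Phi'$. Monomials of the $i$-th summand now have between $iL$ and $(i+1)L-1$ letters from $B$, and the same two estimates follow with the words in mirrored order.

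Let $X$ force a walk to $s$ and then realize $ETE'$, with $\Lambda$ bounding the degrees of $E$ and $E'$. Its length is polynomial in $N$, and it uses a finite set of masks independent of $G$. By Lemma~\ref{lem:pattern}, $\|ETE'\|=\Theta(\omega\|\Phi\|\|\Phi'\|)$. So $\opt(X)$ is within a constant factor of a known multiple of $\omega$. The two kinds of graphs are separated by a factor of $\Omega(N^{1/3})$, which exceeds $n^c$ for some $c>0$.
\end{proof}

\section{The Most Probable Ball}
\label{sec:ball}

A ball of radius $0$ is a single path, so that case is solved by the Viterbi algorithm. Every larger radius is hard. We prove this by constructing hard footprint instances in which all relevant paths of each footprint fit into one ball of radius $1$.

\begin{theorem}
There is a fixed HMM with $24$ states for which the most probable ball problem is NP-complete for every radius $d\ge1$.
\end{theorem}

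\begin{proof}
We reduce from Partition, which is NP-complete \citep{Karp1972}. Given positive integers $z_1,\dots,z_N$ in binary, it asks for signs $\eta_i=\pm1$ with $\sum_i\eta_iz_i=0$.

A state is a triple $(\eta,k,\tau)$ with a sign $\eta=\pm1$, a phase $k\in\mathbb Z_4$ and a type $\tau\in\{\text{plain},\text{loop},\text{switch}\}$. There is a transition from $(\eta,k,\tau)$ to $(\eta',k+1,\tau')$ whenever $\eta'=\eta$ or $\tau'=\text{switch}$. States of type loop also have a self-transition. The initial distribution is uniform, and so is the choice among the transitions out of each state. The symbols are all masks with values in $\{0,\frac12,1,2\}$.

We describe the input by a list of \emph{slots} $j=1,\dots,\ell$. Slot $j$ has a type $\tau_j$ and weights $w_j(\eta,\delta)\in\{\frac12,1,2\}$ for $\delta=0,1,2$, where $w_j(\eta,1)=1$. The first and last slots have type loop. The sequence $X$ has length $\ell+2$. Its $i$-th mask gives the value $w_j(\eta,i-j)$ to the state $(\eta,j\bmod4,\tau_j)$ for every slot $j\in\{i,i-1,i-2\}$, and gives $0$ to all other states.

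A path that generates $X$ starts in phase $1$. If it has made $\delta$ self-transitions by time $i$, then its phase is $i-\delta$. The mask forbids phase $i-3$, so $\delta\le2$, and the last mask forces $\delta=2$. The path therefore passes through all slots in order and makes exactly two self-transitions. All such paths have the same product of transition probabilities. A footprint amounts to a choice of signs, which can change only on entering a switch slot.

For $j\ge2$, the $j$-th boundary of such a path is $j$, $j+1$ or $j+2$. The path with its self-transitions in the first and last slots generates $X$ and has all these boundaries equal to $j+1$. The ball of radius $1$ around it contains every path that has the same footprint and generates $X$. Hence the best ball has probability $\opt(X)$ for every $d\ge1$.

It remains to choose the slots. If the signs are $\eta_1',\dots,\eta_\ell'$, the path with self-transitions in slots $j\le j'$ has probability proportional to
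\[
\prod_{i\le j}w_i(\eta_i',0)\cdot\prod_{i\ge j'}w_i(\eta_i',2).
\]
A \emph{cell} $(\alpha,\beta)$ consists of $M$ plain slots, one loop slot with all weights $1$, and $M$ further plain slots. Its weights for $\delta=0$ multiply to $\alpha$ over the first half and to $1/\alpha$ over the second. Its weights for $\delta=2$ multiply to $1/\beta$ and $\beta$, respectively. Here $\alpha$ and $\beta$ can be any powers of two in $[2^{-M},2^M]$, and they may depend on the sign. Slots outside cells have all weights $1$, so the first and last slots act as cells $(1,1)$. There are no other loop slots. The probability of a footprint is then a known constant times
\begin{equation}\label{eq:cells}
\sum_{j\le j'}\alpha_j\beta_{j'},
\end{equation}
where the indices run over the cells.

For the moment, also allow $\alpha$ and $\beta$ to be $0$. Put $K=2N\sum_iz_i$ and choose the least $b$ with $2^b>2K$. For an integer $\nu\in[0,2K]$ with binary digits $\nu_0,\dots,\nu_{b-1}$, let $\mathcal A(\nu)$ be the list of cells $(\nu_k2^k,0)$, and let $\mathcal B(\nu)$ be the list of cells $(0,\nu_k2^k)$. For each $i=1,\dots,N$ we insert a switch slot, where the footprint chooses $\eta_i$, followed by the $4b$ cells
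\[
\mathcal B(K-\eta_iz_i)\;\mathcal A(u_i)\;\mathcal B(K)\;\mathcal A(2K+\eta_iz_i-u_i),
\qquad u_i=K-2\eta_iz_i(N+1-2i).
\]
All four arguments lie in $[0,2K]$. In this group the values $\alpha$ sum to $2K+\eta_iz_i$, the values $\beta$ sum to $2K-\eta_iz_i$, and the pairs of cells inside the group contribute $u_iK$. The pairs involving the two end cells contribute $4KN+3$. So (\ref{eq:cells}) equals
\[
4KN+3+K\sum_iu_i+\sum_{i<j}(2K+\eta_iz_i)(2K-\eta_jz_j)
=\Theta-\frac12\Bigl(\sum_i\eta_iz_i\Bigr)^2,
\]
where $\Theta=4KN+3+N(2N-1)K^2+\frac12\sum_iz_i^2$. The terms linear in the signs cancel by the choice of $u_i$. The maximum is $\Theta$ if a partition exists, and at most $\Theta-\frac12$ otherwise.

Finally, let $C=4bN+2$ be the number of cells, take $M=b+C$, and replace each zero by $2^{-M}$. This increases (\ref{eq:cells}) by at most $C^22^{b-M}<\frac12$. A partition therefore exists exactly when some footprint has value at least $\Theta$. The sequence and the corresponding probability threshold are computable in polynomial time.
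\end{proof}

\section{Conclusion}

Footprint decoding is intractable, even approximately, as soon as a model has three states and two symbols. Making all probabilities positive does not restore tractability. Limiting boundary shifts to one position still leaves the exact problem NP-complete. Unless P${}={}$NP, the transition graphs that permit efficient exact decoding for all emissions are precisely those in the first case of Theorem~\ref{thm:classes}.

These results use different models, and we do not know how far they can be combined. In particular, we do not know a hard three-state binary HMM with only positive probabilities. Our reductions also rely on exact equalities between parameters, and it would be interesting to find an open set of hard models. The best exponent of the approximation ratio in the second case of Theorem~\ref{thm:classes} remains to be determined, as does the smallest hard model for balls of radius one.

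\end{document}
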